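\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Asymptotic normality after arbitrary matching or re-weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

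\begin{document}
\maketitle

\begin{abstract}
This paper determines when a matching or weighting estimator of the population average treatment effect on the treated, centered at its bias and scaled by its design-dependent standard deviation, is asymptotically normal. \citet{msm} state such a central limit theorem for all procedures that produce tight matches. We show that it fails in that generality, and we replace it by a necessary and sufficient condition that applies to every rule computing weights from covariates.

Normality holds across outcome models exactly when no control dominates the variance and the law of that variance is insensitive to perturbations of the treated population of size $n^{-1/2}$, where $n$ is the number of treated units. We also prove a Berry--Esseen bound that places no conditions on the covariate space. Under third moments and a moment bound on the matching radius, it gives the optimal rate $n^{-1/2}$ for nearest neighbor, radius, kernel and synthetic control matching at once. For optimal matching the radius bound is not needed.

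For procedures that violate the second condition we find the exact worst-case tail probability. A nominal 95\% interval can have coverage below 90.2\%, and replacing 1.96 by 2.36 always restores validity. A standard error that uses only treated-to-control matches is consistent under heteroskedasticity whether or not normality holds.
\end{abstract}

\section{Introduction}

A matched or re-weighted analysis of an observational study has two stages. The investigator first uses the covariates to decide which controls stand in for the treated units, and looks at outcomes only afterwards \citep{rubin08}. For inference about the sampled units, this separation allows the weights to be treated as constants, however they were chosen \citep{ak21}. Inference about the population average treatment effect on the treated (ATT) is more delicate. The covariates that determine the weights also determine how far the sample is from the population.

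Population limit theory has mostly been developed for one type of procedure at a time. \citet{ai06} treat a fixed number of nearest neighbors, and \citet{ch24} calculate the limiting variance in that case. There are results for a growing number of neighbors \citep{ldh23}, for calipers \citep{kormos}, for smoothers whose weights estimate a density ratio \citep{lh22}, and for matching without replacement \citep{ai12,jin26}. \citet{shi24} give rates of normal approximation for nearest neighbor matching.

The most general statement we know is Theorem 3.2 of \citet{msm}, henceforth MSM. It asserts asymptotic normality for any matching procedure whose radii have exponential tails at the nearest neighbor scale. Two steps of its proof do not extend that far. Control reuse is bounded by a lemma of \citet{ai06} that concerns nearest neighbors only. In addition, the outcome noise is treated as asymptotically independent of the sampling error in the covariates. This is true of the \emph{standardized} noise, but the scale of the noise is itself a function of the covariates. We repair the first step and show that the second can fail.

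Our contributions are the following.
\begin{itemize}
\item \textbf{An exact central limit theorem.} Theorem~\ref{thm:clt} characterizes the procedures for which asymptotic normality holds. It needs no metric, density, compactness or continuity, and no relation between the two sample sizes. Proposition~\ref{prop:counter} gives a simple procedure that meets all the conditions of MSM and has a limit other than $N(0,1)$.

\item \textbf{Optimal rates for general procedures.} Theorem~\ref{thm:be} bounds the distance to normality through the effect of leaving out one treated unit. The variance is not required to converge. When each treated unit is matched separately, the bound has the same form as if the weights were fixed (Corollary~\ref{cor:rates}).

\item \textbf{Guarantees for arbitrary design choices.} Theorem~\ref{thm:worst} gives sharp critical values that remain valid however the design was selected from the covariates. Theorem~\ref{thm:ae} shows that, in a natural family of populations, limits other than $N(0,1)$ occur only on a null set. Theorem~\ref{thm:var} supplies a standard error.
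\end{itemize}
Like MSM, we subtract the matching bias and do not study its estimation.

\section{Problem Setup}

\subsection{Model}

We condition on the treatment indicators $Z_i$. The treated units are $t\in\cT=\{1,\dots,n\}$, so $n$ always denotes the \emph{treated} sample size. The controls are $j\in\cC$, and their number $n_C$ is arbitrary. Unit $i$ has a covariate $X_i$ in a measurable space and an outcome
\[
Y_i=f_{Z_i}(X_i)+\epsilon_i .
\]
Let $\cU$ collect the control covariates and any auxiliary randomization. We call $\cD=(X_1,\dots,X_n,\cU)$ the design data. Limits are taken as $n\to\infty$.

\begin{assumption}[Sampling]\label{as:sampling}
The treated covariates are i.i.d.\ with law $F$ and are independent of $\cU$.
\end{assumption}

\begin{assumption}[Outcome model]\label{as:errors}
Given $\cD$, the errors are independent with mean zero and variances $\sigma_i^2=\sigma^2_{Z_i}(X_i)$. For constants $\delta\in(0,1]$, $0<\sigma_{\min}\le\sigma_{\max}<\infty$ and $\bar\mu<\infty$,
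\[
\sigma_{\min}^2\le\sigma_0^2(\cdot),\,\sigma_1^2(\cdot)\le\sigma_{\max}^2,
\qquad \E\bigl[|\epsilon_i|^{2+\delta}\mid\cD\bigr]\le\bar\mu .
\]
The effect function $\tau(\cdot)=f_1-f_0$ belongs to $L^2(F)$.
\end{assumption}

\subsection{Estimand and Estimator}

The estimand is $\tau=\int\tau(x)\,dF(x)$. Unconfoundedness and overlap make it the ATT and play no other role here. Put $\xi_t=\tau(X_t)-\tau$ and $\sigma_\tau^2=\E\xi_1^2$.

A \emph{procedure} specifies, for each $n$, real weights $(w_j)_{j\in\cC}$ that are measurable functions of $\cD$. Its estimator is
\[
\hat\tau=\frac1n\Bigl(\sum_{t\in\cT}Y_t-\sum_{j\in\cC}w_jY_j\Bigr).
\]
It is a \emph{matching procedure} if $w_j=\sum_t w_{jt}$, where the $w_{jt}\ge0$ are functions of $\cD$ and $\sum_jw_{jt}=1$. We measure how concentrated the weights are by
\[
A_n=n+\sum_jw_j^2,\qquad
\ell_n=\frac{\max(1,\max_j|w_j|)}{A_n^{1/2}},\qquad
L_n=\frac{n+\sum_j|w_j|^{2+\delta}}{A_n^{1+\delta/2}} .
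\]
Note that $L_n\le\ell_n^\delta\le1$.

\begin{definition}[Diffuse procedure]
A procedure is \emph{diffuse} if $\ell_n\pto0$.
\end{definition}

Tight matches force diffuseness, whatever algorithm produced them. Suppose that the covariates lie in a separable metric space. Let $r_t$ be a function of $\cD$ such that $\dist(X_t,X_j)\le r_t$ whenever $w_{jt}>0$, and set
\[
R_t=F\{x:\dist(x,X_t)\le2r_t\},\qquad
K_n=\max_{j\in\cC}\#\{t:\dist(X_t,X_j)\le r_t\}.
\]

\begin{lemma}[Radius controls reuse]\label{lem:reuse}
Under Assumption~\ref{as:sampling}, every matching procedure has the following properties.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:radius}
\sum_t\Pr(R_t>\gamma n^{-1/2})=o(n^{1/2})\quad\text{for every }\gamma>0,
\end{equation}
then $K_n=o_p(n^{1/2})$ and the procedure is diffuse.
\item[(b)] $\E L_n\le Cn^{-\delta/2}\{1+\max_t\E(nR_t)^{1+\delta}\}$ for an absolute constant $C$.
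\end{enumerate}
\end{lemma}
\noindent\textit{Proof:} See Appendix~\ref{app:reuse}.\medskip

By the \emph{MSM conditions} we mean Assumptions 1--5 of that paper, with $\sigma_\tau<\infty$. They imply our two assumptions. They further require overlap, covariates in a compact subset of $\R^k$ with density bounded above and below, uniformly continuous variance functions, $n^r/n_C\to\theta\in(0,\infty)$ for some $r\ge1$, and
\begin{equation}\label{eq:exptail}
\Pr(n_C^{1/k}r_t>u)\le C_1\exp(-C_2u^k).
\end{equation}
Under these conditions $nR_t$ is at most a constant times $n_Cr_t^k$, so all its moments are bounded. Hence \eqref{eq:radius} holds and $\E L_n=O(n^{-\delta/2})$. Part (a) tolerates much looser matches: when $F$ has a bounded density, a common caliper of size $o(n^{-1/(2k)})$ is enough.

\section{The Inference Problem}

\subsection{The Role of the Random Variance}

We use the decomposition $\hat\tau-\tau=B_n+E_n+P_n$ of \citet{ai06} and MSM, where
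\[
B_n=\frac1n\Bigl(\sum_tf_0(X_t)-\sum_jw_jf_0(X_j)\Bigr),\quad
E_n=\frac1n\Bigl(\sum_t\epsilon_t-\sum_jw_j\epsilon_j\Bigr),\quad
P_n=\frac1n\sum_t\xi_t .
\]
Define
\[
U_n=n\,\E[E_n^2\mid\cD]=\frac1n\Bigl(\sum_t\sigma_t^2+\sum_jw_j^2\sigma_j^2\Bigr),
\qquad V=U_n+\sigma_\tau^2 .
\]
Thus $\sigma_{\min}^2A_n\le nU_n\le\sigma_{\max}^2A_n$. In the notation of MSM, $U_n=nV_E$ and $V=n(V_E+V_P)$. Their theorem concerns\footnote{Their display has $V^{-1/2}$ in the denominator, which we read as $V^{1/2}$.}
\[
T_n=\frac{\sqrt n\,(\hat\tau-B_n-\tau)}{V^{1/2}} .
\]
Let $\zeta_n=\sqrt nP_n/\sigma_\tau$, with $\zeta_n=0$ if $\sigma_\tau=0$, and let $\vartheta_n=\arctan(\sigma_\tau/\sqrt{U_n})$. Let $G$ be standard normal and independent of everything else. From here on, $C$ denotes a constant depending only on $\delta,\sigma_{\min},\sigma_{\max},\bar\mu$ and an upper bound for $\sigma_\tau$.

\begin{lemma}[Gaussian reduction]\label{lem:gauss}
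Let $T_n^*=\zeta_n\sin\vartheta_n+G\cos\vartheta_n$. Under Assumptions~\ref{as:sampling} and~\ref{as:errors},
\[
\sup_x|\Pr(T_n\le x)-\Pr(T_n^*\le x)|\le C\,\E L_n .
\]
The right side tends to zero for every diffuse procedure.
\end{lemma}
\begin{proof}
We have $T_n=\zeta_n\sin\vartheta_n+(n/U_n)^{1/2}E_n\cos\vartheta_n$. For independent centered variables whose variances sum to one, the Kolmogorov distance from their sum to $N(0,1)$ is at most a constant times the sum of their absolute moments of order $2+\delta$ \citep[Chapter V]{petrov}. Apply this to $(n/U_n)^{1/2}E_n$ given $\cD$, and take expectations. The last claim follows from $L_n\le\ell_n^\delta\le1$.
\end{proof}

So $T_n$ behaves like the projection of a standard normal pair onto a direction $\vartheta_n$. The difficulty is that the procedure picks this direction from data that also determine the first coordinate.

\subsection{A Counterexample}\label{sec:example}

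Let $n_C=n$, and let all covariates be independent and uniform on $[0,1]$. Take $f_0=0$, $\tau(x)=\sqrt{12}\,\sigma_\tau(x-\frac12)$ with $\sigma_\tau>0$, and standard normal errors. For real $m\ge1$, let \emph{design $m$} match each treated unit to its nearest neighbor among the first $\lceil n/m\rceil$ controls.

\begin{proposition}[Tight matches do not imply normality]\label{prop:counter}
\leavevmode
\begin{enumerate}
\item[(a)] Under design $m$, $U_n\pto2+3m/2$. Any rule that uses $\cD$ to choose among a fixed finite set of these designs satisfies the MSM conditions.
\item[(b)] Use design 1 if the treated covariate mean exceeds the control covariate mean, and design 2 otherwise. Then $T_n$ converges in distribution to a law with mean
\[
\frac{\sigma_\tau}{2\sqrt\pi}\Bigl\{(\sigma_\tau^2+7/2)^{-1/2}-(\sigma_\tau^2+5)^{-1/2}\Bigr\}>0 .
\]
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix~\ref{app:counter}.\medskip

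Here $B_n=0$, the errors are homoskedastic, and the rule consults only a balance statistic. Theorem 3.2 of MSM therefore needs a further hypothesis.

\subsection{The Central Limit Theorem}

We regard $U_n$ as an element of the compact interval $[\sigma_{\min}^2,\infty]$. For $g\in L^2(F)$ write $\Gn g=n^{-1/2}\sum_t\{g(X_t)-\int g\,dF\}$. We say that $U_n$ and $\Gn g$ are \emph{asymptotically independent} if every subsequential weak limit of the pair has independent components.

\begin{definition}[Regular procedure]
A procedure is \emph{regular} if
\[
\E_{n,g}\,\psi(U_n)-\E\,\psi(U_n)\to0
\]
for every continuous $\psi:[\sigma_{\min}^2,\infty]\to\R$ and every bounded $g$ with $\int g\,dF=0$. Here $\E_{n,g}$ means that the treated covariates are drawn from $(1+n^{-1/2}g)\,dF$, with the law of $\cU$ unchanged.
\end{definition}

This is the notion of regularity from efficiency theory \citep[Chapter 8]{vdv}, applied to the variance of the design.

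\begin{theorem}[Central limit theorem]\label{thm:clt}
Let Assumption~\ref{as:sampling} hold. Fix a procedure, and fix variance functions $\sigma_0^2,\sigma_1^2$ with values in $[\sigma_{\min}^2,\sigma_{\max}^2]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $T_n\dto N(0,1)$ for every outcome model that has these variance functions and satisfies Assumption~\ref{as:errors}.
\item[(ii)] The procedure is diffuse, and $U_n$ is asymptotically independent of $\Gn g$ for every $g\in L^2(F)$.
\item[(iii)] The procedure is diffuse and regular.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:clt}.\medskip

The necessity of diffuseness parallels the result of \citet{eicker} for least squares. The main point is the necessity of independence: no dependence between the design variance and the sampling error can cancel out for all effect functions. The familiar route to a central limit theorem, showing that $U_n$ converges in probability to a constant, is one way to verify the independence in (ii). The theorem also allows $U_n$ to stay random, to oscillate or to diverge.

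\subsection{The Rate of Convergence}

We next give a condition that can be checked without finding the limit of $U_n$. For each $t$, let $U_n^{(t)}\ge0$ be any function of $\cU$ and $(X_s)_{s\ne t}$. The natural choice is the value of $U_n$ when unit $t$ is left out. Define
\[
d_t=\frac{|U_n-U_n^{(t)}|}{\max(U_n,U_n^{(t)})},\qquad
I_n=\frac1{\sqrt n}\sum_t\E[(1+|\xi_t|)d_t],\qquad
\lambda_n=\frac1{\sqrt n}+\E\Bigl[\xi_1^2\min\Bigl(1,\frac{|\xi_1|}{\sqrt n}\Bigr)\Bigr].
\]
By dominated convergence $\lambda_n\to0$. If $\E|\xi_1|^{2+\delta}<\infty$, then $\lambda_n=O(n^{-\delta/2})$.

\begin{theorem}[Berry--Esseen bound]\label{thm:be}
Under Assumptions~\ref{as:sampling} and~\ref{as:errors}, for every procedure and every $n$,
\[
\Delta_n:=\sup_x|\Pr(T_n\le x)-\Phi(x)|\le C(\E L_n+\lambda_n+I_n).
\]
\end{theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:be}.\medskip

The first two terms are those one would get with fixed weights, and $I_n$ is the cost of computing the weights from the treated sample. Call a matching procedure \emph{unit-wise} if each vector $(w_{jt})_{j\in\cC}$ is a function of $X_t$ and $\cU$ alone. This class contains:
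\begin{itemize}
\item nearest neighbor matching with replacement, with any number of neighbors;
\item radius, caliper and kernel matching, with the nearest control used when a neighborhood is empty;
\item the local synthetic controls of \citet{che24}.
\end{itemize}
The distance and tuning parameters may be fixed or fitted to the control covariates.

\begin{corollary}[Standard procedures]\label{cor:rates}
Let Assumptions~\ref{as:sampling} and~\ref{as:errors} hold.
\begin{enumerate}
\item[(a)] Every unit-wise matching procedure satisfies $\Delta_n\le C(\E L_n+\lambda_n)$. Thus $T_n\dto N(0,1)$ whenever it is diffuse. If $\E|\xi_1|^{2+\delta}<\infty$ and $\max_t\E(nR_t)^{1+\delta}=O(1)$, then $\Delta_n=O(n^{-\delta/2})$.
\item[(b)] Allow signed weights. Suppose that for each $t$ there are functions $w_j^{(t)}$ of $\cU$ and $(X_s)_{s\ne t}$ with $\sum_j|w_j-w_j^{(t)}|\le\Lambda$. Then
\[
\Delta_n\le C(1+\Lambda)^2\{(\E\ell_n^2)^{\delta/2}+\lambda_n\}.
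\]
\item[(c)] Optimal $1{:}M$ matching without replacement, for any fixed cost function, with $n_C\ge Mn$ and lexicographic tie-breaking, satisfies $\Delta_n\le C(n^{-\delta/2}+\lambda_n)$.
\end{enumerate}
\end{corollary}
\noindent\textit{Proof:} See Appendix~\ref{app:cor}.\medskip

In particular, under the MSM conditions and third moments ($\delta=1$, $\E|\xi_1|^3<\infty$), every unit-wise procedure has $\Delta_n=O(n^{-1/2})$ in every dimension.

These results are sharp in two respects, both verified in Appendix~\ref{app:cor}. First, the rate $n^{-1/2}$ cannot be improved. Second, for bounded $\tau(\cdot)$ and a diffuse procedure, Theorem~\ref{thm:be} gives normality when $\sum_t\E d_t=o(\sqrt n)$, while the rule in Proposition~\ref{prop:counter}(b) has $\sum_t\E d_t=O(\sqrt n)$.

\section{Inference Without Regularity}

In practice a design is often chosen by trying several matches and inspecting balance tables. Regularity cannot be checked for such a process. This section gives guarantees that require only diffuseness, which Lemma~\ref{lem:reuse} derives from the matching radii.

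\subsection{Worst-Case Coverage}

For $c>0$ let
\[
p(c)=1-\Phi(c)+\tfrac14e^{-c^2/2}.
\]

\begin{theorem}[Sharp tail bound]\label{thm:worst}
Fix $c>0$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:sampling} and~\ref{as:errors}, every diffuse procedure satisfies
\[
\limsup_n\Pr(T_n>c)\le p(c),\qquad\limsup_n\Pr(T_n<-c)\le p(c).
\]
\item[(b)] For each $\gamma>0$, some population and matching procedure satisfying the MSM conditions have $\lim_n\Pr(T_n>c)>p(c)-\gamma$. Another such pair has $\liminf_n\Pr(|T_n|>c)>1-\Phi(c)+\frac12e^{-c^2/2}-\gamma$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:worst}.\medskip

The function $p$ and the Gaussian optimization behind it are due to \citet{ph95}. They found it as the largest type I error of a trial whose sample size is revised after seeing interim \emph{outcomes}. Theorem~\ref{thm:worst} shows that the same inflation can arise from matching that never sees an outcome, and that nothing worse can.

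Numerically, $p(1.96)\approx0.062$, against a nominal $0.025$. The two-sided error at $1.96$ can exceed $0.098$. Since $p(2.36)<0.025<p(2.35)$, the critical value $2.36$ gives asymptotic coverage of at least 95\% for all diffuse procedures. To two decimals it is the smallest value that holds each tail to 2.5\%. The interval is about 20\% longer than the usual one.

\subsection{Typical Populations}

Suppose that $\tau(\cdot)$ is bounded and not $F$-a.s.\ constant. For $h\in\R$ let $dF_h\propto e^{h\tau(x)}dF$. The parameter $h$ describes how strongly units select into treatment on their expected gain. We keep the controls, the outcome model and the procedure fixed. Under $\Pr_h$, the treated covariates have law $F_h$, and $T_n$ is formed with the corresponding $\tau$ and $\sigma_\tau$.

\begin{theorem}[Normality on average]\label{thm:ae}
Let Assumptions~\ref{as:sampling} and~\ref{as:errors} hold. For each $h_0>0$ there is a constant $C_0$, not depending on $n$ or on the procedure, such that for $-h_0\le a<b\le h_0$,
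\[
\sup_x\Bigl|\int_a^b\{\Pr\nolimits_h(T_n\le x)-\Phi(x)\}\,dh\Bigr|
\le C_0\Bigl(n^{-1/2}+\int_a^b\E_hL_n\,dh\Bigr).
\]
If the procedure is diffuse under every $F_h$, then the set of $h$ at which $T_n$ converges to a law other than $N(0,1)$ has Lebesgue measure zero.
\end{theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:ae}.\medskip

This resembles Le Cam's theorem that superefficiency is confined to a null set \citep[Chapter 8]{vdv}. It does not assert that $T_n$ converges at almost every $h$.

\section{The Standard Error Estimator}

\subsection{A Consistent Estimator for $V$}

Consider a matching procedure on a separable metric space. For each $t$, use $\cD$ to choose a set $\cA_t$ of at least two controls that contains every $j$ with $w_{jt}>0$. Ordinarily this is the matched set, enlarged by one nearby control if it is a singleton. Let $s_t^2$ be the sample variance of $(Y_j)_{j\in\cA_t}$, with divisor $|\cA_t|-1$. Set
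\[
D_t=Y_t-\sum_jw_{jt}Y_j,\qquad c_t=\sum_jw_{jt}(w_j-w_{jt}),\qquad
\hat V=\frac1n\sum_t\bigl\{(D_t-\hat\tau)^2+c_ts_t^2\bigr\}.
\]
This modifies the estimator of MSM, which is obtained by replacing every $s_t^2$ by one pooled value. The coefficient $c_t$ measures how heavily the controls of unit $t$ are used by other units. Keeping it paired with $s_t^2$ allows reuse and noise to vary together.

\begin{theorem}[Consistency of the variance estimator]\label{thm:var}
Let Assumptions~\ref{as:sampling} and~\ref{as:errors} hold, with $f_0$ and $\sigma_0^2$ uniformly continuous. Suppose that $r_t=\max_{j\in\cA_t}\dist(X_t,X_j)$ satisfies \eqref{eq:radius} and $\max_tr_t\pto0$. Then $\hat V/V\pto1$. If also $\hat B_n-B_n=o_p(\sqrt{V/n})$, then
\[
\frac{\sqrt n\,(\hat\tau-\hat B_n-\tau)}{\hat V^{1/2}}=T_n+o_p(1).
\]
\end{theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:var}.\medskip

Under these conditions the interval $\hat\tau-\hat B_n\pm c(\hat V/n)^{1/2}$ has asymptotic coverage 95\% with $c=1.96$ if the procedure is regular. With $c=2.36$ its asymptotic coverage is at least 95\% in all cases. One may take $\hat B_n=0$ when $f_0$ is Lipschitz and $\sum_tr_t=o_p(\sqrt n)$. Otherwise a bias correction such as that of \citet{ai11} is needed.

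\subsection{Comparison with Earlier Results}

Relative to MSM, Theorem~\ref{thm:clt} removes the conditions on the covariates, the sample sizes and the continuity of the variances. It weakens \eqref{eq:exptail} to diffuseness and adds regularity, and both of these are necessary. Corollary~\ref{cor:rates} establishes their conclusion for the standard procedures and strengthens it to a rate.

\citet{armstrongnote} treat general linear estimators with the estimand conditional on the covariates. For that estimand $P_n$ is absent, and the proof of Lemma~\ref{lem:gauss} shows that diffuseness is enough. \citet{shi24} bound the Kolmogorov distance for nearest neighbor estimators of the average treatment effect. They assume compact convex support, Lipschitz densities and more than four moments. Their bound also accounts for bias correction and for convergence of the variance to the efficiency bound, so it concerns a different statistic from ours. Likewise, \citet{jin26} shows that the bias of optimal quadratic pair matching is negligible in dimensions up to three. Such results on bias complement the present ones.

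\section{Conclusion}

Blinding the design stage to outcomes does not by itself justify normal critical values for the population ATT. Beyond the absence of a dominant control, the exact requirement is that the design variance be asymptotically independent of the sampling error in the treated covariates. Unit-wise and optimal matching meet this requirement automatically. For any other diffuse procedure, a critical value of 2.36 protects the 95\% level.

Two questions remain. Our rates use the true $B_n$ and $V$, and we prove no rate for the fully estimated statistic. Also, a procedure that fits a metric or propensity score to the treated sample is generally not unit-wise. Our theorems apply to it, but its regularity has to be checked separately.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:reuse}}\label{app:reuse}

Let $N_t=\#\{s\in\cT:\dist(X_s,X_t)\le2r_t\}$. Since $r_t$ may depend on the whole sample, we bound this count uniformly over radii. Put
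\[
J_t=\sup_{r\ge0}\bigl[\#\{s\ne t:\dist(X_s,X_t)\le r\}-2nF\{x:\dist(x,X_t)\le r\}\bigr]_+ ,
\]
so that $N_t\le1+2nR_t+J_t$. Condition on $X_t$ and represent the $n-1$ distances as quantile transforms of independent uniform variables. If $J_t>u\ge0$, then for some integer $i>u$ at least $i$ of these uniforms lie in $[0,i/(2n)]$. Markov's inequality, applied to $2$ raised to this binomial count, gives
\begin{equation}\label{eq:J}
\Pr(J_t>u)\le\sum_{i>u}2^{-i}\Bigl(1+\frac i{2n}\Bigr)^{n-1}\le\sum_{i>u}(\sqrt e/2)^i .
\end{equation}
Since $\sqrt e<2$, $J_t$ has a geometric tail with absolute constants.

\paragraph{Part (a).} Fix a control $j$ and $u>0$. Among the treated units with $\dist(X_t,X_j)\le r_t$ and $N_t\le u$, take one that is farthest from $X_j$. All of these units lie within $2r_t$ of it, so there are at most $u$ of them. Hence
\[
K_n\le u+\#\{t:N_t>u\}.
\]
Take $u=4\gamma\sqrt n$. If $N_t>u$, then $R_t>\gamma n^{-1/2}$ or $1+J_t>2\gamma\sqrt n$. By \eqref{eq:radius} and \eqref{eq:J}, the last count has mean $o(\sqrt n)$. As $\gamma$ is arbitrary, $K_n=o_p(\sqrt n)$. Diffuseness follows from $w_j\le K_n$ and $A_n\ge n$.

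\paragraph{Part (b).} Fix $j$, and list the units with $w_{jt}>0$ as $t_1,t_2,\dots$ in order of increasing distance from $X_j$. Let $S_i=\sum_{l\le i}w_{jt_l}$. The triangle inequality gives $S_i\le i\le N_{t_i}$. Therefore
\[
w_j^{2+\delta}=\sum_i(S_i^{2+\delta}-S_{i-1}^{2+\delta})\le3\sum_tw_{jt}N_t^{1+\delta}.
\]
Summing over $j$ yields
\begin{equation}\label{eq:reuse}
\sum_jw_j^{2+\delta}\le3\sum_tN_t^{1+\delta}\le3\sum_t(1+2nR_t+J_t)^{1+\delta}.
\end{equation}
Take expectations, and use \eqref{eq:J} and $A_n\ge n$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\paragraph{Part (a).} Let $N=\lceil n/m\rceil$, and let $p_1,\dots,p_N$ be the lengths of the Voronoi cells of the first $N$ controls, from left to right. Write the uniform spacings as $e_i/\sum_{l=0}^Ne_l$ with i.i.d.\ standard exponentials $e_0,\dots,e_N$. An interior cell has length $(e_{j-1}+e_j)/(2\sum_le_l)$, and the two end cells have length $O_p(1/N)$. The law of large numbers for $1$-dependent sequences gives
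\[
N\sum_jp_j^2\pto\tfrac14\E(e_0+e_1)^2=\tfrac32,\qquad N^2\sum_jp_j^3=O_p(1).
\]
The variable $\sum_jw_j^2-n$ counts ordered pairs of distinct treated units in the same cell. Given the controls, its mean is $n(n-1)\sum_jp_j^2$. Its conditional variance is at most $4n^3\sum_jp_j^3+2n^2\sum_jp_j^2=O_p(n)$. Thus $U_n=1+n^{-1}\sum_jw_j^2\pto2+3m/2$.

Let $\bar m$ be the largest available $m$. Whichever design is chosen, the matching distance $r_t$ is at most the distance to the nearest of the first $\lceil n/\bar m\rceil$ controls. So
\[
\Pr(nr_t>u)\le(1-u/n)_+^{n/\bar m}\le e^{-u/\bar m},
\]
which is \eqref{eq:exptail}. The other MSM conditions hold with propensity score $1/2$ and $r=\theta=1$.

\paragraph{Part (b).} Here $\zeta_n$ is the standardized treated covariate mean. Together with the standardized control mean, it converges to a pair $(\zeta,\zeta')$ of independent standard normals. By (a) and Lemmas~\ref{lem:reuse} and~\ref{lem:gauss}, $T_n\dto\zeta\sin\Theta+G\cos\Theta$. In this limit $\sin\Theta$ equals $\sigma_\tau(\sigma_\tau^2+7/2)^{-1/2}$ on $\{\zeta>\zeta'\}$ and $\sigma_\tau(\sigma_\tau^2+5)^{-1/2}$ otherwise. The stated mean follows from $\E[\zeta\mathbf 1\{\zeta>\zeta'\}]=1/(2\sqrt\pi)$. \qed

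\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

The pair $(U_n,\Gn g)$ is always tight. Suppose that the procedure is diffuse, that $g$ has variance one, and that $(U_n,\Gn g)\dto(U,\zeta)$ along a subsequence. Then $\zeta\sim N(0,1)$. For the effect function $\tau(\cdot)=\rho g$ with $\rho>0$, Lemma~\ref{lem:gauss} and the continuous mapping theorem give, along the same subsequence,
\begin{equation}\label{eq:limit}
T_n\dto\zeta\sin\Theta+G\cos\Theta,\qquad\sin\Theta=\rho(\rho^2+U)^{-1/2},
\end{equation}
where $\Theta=0$ when $U=\infty$.

\paragraph{Step 1: (ii) implies (i).} If $\sigma_\tau=0$, then $T_n^*=G$. Otherwise take $g=\tau(\cdot)/\sigma_\tau$. Every subsequence has a further subsequence along which \eqref{eq:limit} holds with $\zeta$ independent of $U$. That limit is $N(0,1)$ conditionally on $U$.

\paragraph{Step 2: (i) implies diffuseness.} Take $\tau(\cdot)=0$ and $\epsilon_i=\sigma_ie_i$ with independent random signs $e_i$. Then $T_n=\sum_ia_ie_i$, where the $a_i$ are functions of $\cD$ and $\sum_ia_i^2=1$. Hence $\E T_n^6\le15$ and $\E T_n^4=3-2\E\sum_ia_i^4$. By (i) and uniform integrability, $\E\sum_ia_i^4\to0$. Finally, $\ell_n\le(\sigma_{\max}/\sigma_{\min})\max_i|a_i|$.

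\paragraph{Step 3: (i) implies asymptotic independence.} It suffices to treat $g$ of variance one. Fix a subsequential limit $(U,\zeta)$. Since $U_n$ does not involve $\tau(\cdot)$, the variable in \eqref{eq:limit} is $N(0,1)$ for every $\rho>0$. Let $\He_l$, $l\ge1$, be the probabilists' Hermite polynomials. They have mean zero under $N(0,1)$ and satisfy Mehler's identity
\[
\E\He_l(y\sin\vartheta+G\cos\vartheta)=\He_l(y)\sin^l\vartheta .
\]
It follows that
\[
\E\bigl[(\rho^2+U)^{-l/2}\He_l(\zeta)\bigr]=0\qquad\text{for all }\rho>0,\ l\ge1 .
\]
Put $W=1/U\in[0,\sigma_{\min}^{-2}]$. For $\rho<\sigma_{\min}$, the binomial series of $W^{l/2}(1+\rho^2W)^{-l/2}$ converges uniformly in $W$, and none of its binomial coefficients vanishes. Comparing powers of $\rho^2$ gives
\[
\E[W^iW^{l/2}\He_l(\zeta)]=0\qquad\text{for all integers }i\ge0 .
\]
Polynomials are dense in $C[0,\sigma_{\min}^{-2}]$, so $\E[\He_l(\zeta)\mid W]=0$ a.s.\ on $\{W>0\}$. Since $\E\He_l(\zeta)=0$, the same holds on the single remaining event $\{W=0\}$. Thus the conditional law of $\zeta$ given $W$ a.s.\ has all the moments of $N(0,1)$. These moments determine the law, so $\zeta$ is independent of $U$.

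\paragraph{Step 4: (ii) and (iii) are equivalent.} This is the argument of Le Cam's third lemma. Let $g$ be bounded and centered with variance $v$, and let $h\in\R$. The likelihood ratio $\mathcal L_n=\prod_t\{1+hg(X_t)/\sqrt n\}$ satisfies
\[
\log\mathcal L_n=h\Gn g-h^2v/2+o_p(1),\qquad \E\mathcal L_n^2\le e^{h^2v}.
\]
So, along any subsequence with $(U_n,\Gn g)\dto(U,S)$,
\begin{equation}\label{eq:lecam}
\E_{n,hg}\psi(U_n)-\E\psi(U_n)\to\E[\psi(U)e^{hS-h^2v/2}]-\E\psi(U).
\end{equation}
If $U$ and $S\sim N(0,v)$ are independent, this limit is zero. Hence (ii) implies (iii).

Conversely, under (iii) the limit in \eqref{eq:lecam} vanishes for all $h$. For $\psi\ge0$, the finite measure $\E[\psi(U)\mathbf 1\{S\in\cdot\}]$ then has the same Laplace transform as $\E\psi(U)$ times $N(0,v)$. The two measures coincide, which proves asymptotic independence for bounded $g$.

For general $g\in L^2(F)$ and bounded $g'$, and for real $u$,
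\[
\bigl|\Cov\bigl(\psi(U_n),e^{iu\Gn g}-e^{iu\Gn g'}\bigr)\bigr|\le2|u|\,\|\psi\|_\infty\|g-g'\|_{L^2(F)} .
\]
Letting $n\to\infty$ and then $g'\to g$ gives $\Cov(\psi(U_n),e^{iu\Gn g})\to0$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:be}}\label{app:be}

We use Stein's method, with the semigroup form of the solution \citep{barbour} and a leave-one-out comparison of the kind used by \citet{cs07}. The angle is kept as a second argument of the solution, so it never has to be compared with a constant.

By Lemma~\ref{lem:gauss} it suffices to treat $T_n^*$, and we may assume $\sigma_\tau>0$. Replacing $U_n^{(t)}$ by $\max(U_n^{(t)},\sigma_{\min}^2)$ does not increase $d_t$. We may therefore assume that all angles below have tangent at most $\kappa=\sigma_\tau/\sigma_{\min}$.

\paragraph{Step 1: The Stein equation.} Fix $x$, let $\phi=\Phi'$, and define
\[
v_\alpha=\frac{x-y\sin\alpha}{\cos\alpha},\qquad q(y,\vartheta)=\int_0^\vartheta\phi(v_\alpha)\,d\alpha .
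\]
We have $\partial_yv_\alpha=-\tan\alpha$ and $\partial_\alpha v_\alpha=v_\alpha\tan\alpha-y$. With subscripts on $q$ denoting partial derivatives,
\[
q_y=\int_0^\vartheta v_\alpha\phi(v_\alpha)\tan\alpha\,d\alpha,\qquad
q_{yy}=\int_0^\vartheta(v_\alpha^2-1)\phi(v_\alpha)\tan^2\alpha\,d\alpha ,
\]
and $q_y-yq=\int_0^\vartheta\partial_\alpha\Phi(v_\alpha)\,d\alpha=\Phi(v_\vartheta)-\Phi(x)$. Consequently
\begin{equation}\label{eq:stein}
\Pr(T_n^*\le x)-\Phi(x)=\E[q_y(\zeta_n,\vartheta_n)-\zeta_nq(\zeta_n,\vartheta_n)].
\end{equation}
The functions $\phi(v)$, $|v|\phi(v)$ and $|v^2-1|\phi(v)$ are at most $1/2$, and $\vartheta\le\tan\vartheta\le\kappa$. Hence, uniformly in $x$ and $y$,
\begin{equation}\label{eq:qbounds}
0\le q\le1,\quad|q_\vartheta|\le1,\quad|q_y|\le\kappa^2/2,\quad|q_{yy}|\le\kappa^3,\quad|q_{y\vartheta}|\le\kappa .
\end{equation}
In particular $|q_y(y+u,\vartheta)-q_y(y,\vartheta)|\le\chi(u):=\kappa^2\min(1,\kappa|u|)$.

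\paragraph{Step 2: Leaving out one unit.} Let
\[
\eta_t=\frac{\xi_t}{\sigma_\tau\sqrt n},\qquad\zeta^{(t)}=\zeta_n-\eta_t,\qquad
\vartheta^{(t)}=\arctan\bigl\{\sigma_\tau(U_n^{(t)})^{-1/2}\bigr\}.
\]
The pair $(\zeta^{(t)},\vartheta^{(t)})$ is independent of $\eta_t$, which has mean zero and variance $1/n$. Thus
\begin{align*}
\E[\zeta_nq(\zeta_n,\vartheta_n)]
&=\sum_t\E\,\eta_t\{q(\zeta_n,\vartheta_n)-q(\zeta_n,\vartheta^{(t)})\}\\
&\quad+\sum_t\E\,\eta_t\{q(\zeta_n,\vartheta^{(t)})-q(\zeta^{(t)},\vartheta^{(t)})\}.
\end{align*}
The first sum is at most $\sum_t\E|\eta_t||\vartheta_n-\vartheta^{(t)}|$ in absolute value. The second is within $n\E[\eta_1^2\chi(\eta_1)]$ of
\[
\sum_t\E[\eta_t^2q_y(\zeta^{(t)},\vartheta^{(t)})]=\frac1n\sum_t\E q_y(\zeta^{(t)},\vartheta^{(t)}).
\]
This average is in turn within $\E\chi(\eta_1)+\kappa n^{-1}\sum_t\E|\vartheta_n-\vartheta^{(t)}|$ of $\E q_y(\zeta_n,\vartheta_n)$. Both $\eta_1^2$ and $\chi(\eta_1)$ are nondecreasing in $|\eta_1|$, so they are nonnegatively correlated, and $\E\chi(\eta_1)\le n\E[\eta_1^2\chi(\eta_1)]$. From \eqref{eq:stein},
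\begin{equation}\label{eq:steinbound}
|\Pr(T_n^*\le x)-\Phi(x)|\le2n\E[\eta_1^2\chi(\eta_1)]+\sum_t\E\Bigl[\Bigl(|\eta_t|+\frac\kappa n\Bigr)|\vartheta_n-\vartheta^{(t)}|\Bigr].
\end{equation}

\paragraph{Step 3: From angles to variances.} Let $\sigma_{\min}^2\le u\le u'$ have corresponding angles $\vartheta,\vartheta'$. Then
\[
\sin|\vartheta-\vartheta'|=\frac{\sigma_\tau(\sqrt{u'}-\sqrt u)}{\sqrt{(u+\sigma_\tau^2)(u'+\sigma_\tau^2)}}\le\kappa\Bigl(1-\frac u{u'}\Bigr).
\]
So $|\vartheta_n-\vartheta^{(t)}|\le2\kappa d_t$. Since $\kappa|\eta_t|=|\xi_t|/(\sigma_{\min}\sqrt n)$, the two terms in \eqref{eq:steinbound} are at most $C\lambda_n$ and $CI_n$. \qed

\section{Proof of Corollary~\ref{cor:rates} and Sharpness}\label{app:cor}

Given weights $w_j^{(t)}$ that do not involve $X_t$, we take
\[
nU_n^{(t)}=\sum_{s\in\cT\setminus\{t\}}\sigma_s^2+\sum_j(w_j^{(t)})^2\sigma_j^2 .
\]

\paragraph{Part (a).} For a unit-wise procedure we may use $w_j^{(t)}=w_j-w_{jt}$. Since $0\le w_j^2-(w_j^{(t)})^2\le2w_{jt}w_j$,
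\begin{equation}\label{eq:dt}
d_t\le\frac C{A_n}\Bigl(1+\sum_jw_{jt}w_j\Bigr).
\end{equation}
Apply Jensen's inequality with the probability weights $(w_{jt})_j$. Then use $w^{5/2}\le w+w^3$, $\sum_jw_j=n$ and $\ell_n\le1$. This gives
\[
\sum_td_t^{3/2}\le C\,\frac{n+\sum_jw_j^{5/2}}{A_n^{3/2}}\le C\,\frac{n+\sum_jw_j^3}{A_n^{3/2}}\le CL_n .
\]
For $y\ge0$ and $d\in[0,1]$ we have $yd\le y^2\min(1,y)+d^{3/2}$. This follows from Young's inequality if $y\le1$, and from $yd\le y^2$ if $y>1$. Taking $y=(1+|\xi_t|)/\sqrt n$ and summing over $t$ gives $I_n\le8\lambda_n+C\E L_n$. Theorem~\ref{thm:be} and Lemma~\ref{lem:reuse}(b) finish the proof.

\paragraph{Part (b).} Here $\sum_j|w_j^2-(w_j^{(t)})^2|\le\Lambda(2\max_j|w_j|+\Lambda)$, so $d_t\le C(1+\Lambda)^2\ell_n/\sqrt n$. By Cauchy--Schwarz, $I_n\le C(1+\Lambda)^2(\E\ell_n^2)^{1/2}$. Both $(\E\ell_n^2)^{1/2}$ and $\E L_n$ are at most $(\E\ell_n^2)^{\delta/2}$.

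\paragraph{Part (c).} We use the classical alternating path argument. Replace each treated unit by $M$ copies, each to be assigned its own control with weight $1/M$. Number the copy--control edges in advance. Lexicographic tie-breaking means that, among assignments of minimum cost, we minimize the sum of $2^{-i}$ over the edges $i$ that are used. The resulting objective is additive over edges and never ties.

Let $\pi_1$ be optimal for a set of copies, and let $\pi_2$ be optimal after one copy is deleted. Their symmetric difference consists of alternating paths and cycles. A component that avoids the deleted copy is a cycle or a path with controls at both ends. Exchanging edges along it keeps both assignments feasible and changes their objectives by opposite nonzero amounts. This contradicts the optimality of one of them.

The symmetric difference is therefore one path from the deleted copy to a control. So $\pi_2$ uses exactly the controls of $\pi_1$ less one. Deleting the $M$ copies of $t$ in turn gives weights free of $X_t$ with $\sum_j|w_j-w_j^{(t)}|=1$. Apply (b), noting that $\ell_n\le n^{-1/2}$. \qed

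\paragraph{Sharpness of the rate.} Use design 1 of Section~\ref{sec:example}, but with $f_0=f_1=0$ and errors that are independent random signs. The integer $S=\sum_jw_j\epsilon_j$ has the parity of $n$. By \eqref{eq:reuse}, $\E S^2=\E\sum_jw_j^2=O(n)$, so $\Pr(|S|\le b\sqrt n)\ge1/2$ for some constant $b$. The sum $\sum_t\epsilon_t$ is independent of $S$. By Stirling's formula, for large $n$ it takes each value of that parity in $[-b\sqrt n,b\sqrt n]$ with probability at least $b'/\sqrt n$, where $b'>0$. Thus $\Pr(T_n=0)\ge b'/(2\sqrt n)$ and $\Delta_n\ge b'/(4\sqrt n)$.

\paragraph{Sharpness of the leave-one-out condition.} For the rule in Proposition~\ref{prop:counter}(b), define $w_j^{(t)}$ by choosing the design with $X_t$ replaced by $1/2$ and then deleting unit $t$. The choice can change only if the two covariate means are within $1/n$ of each other. By the classical Berry--Esseen theorem this event has probability $O(n^{-1/2})$. On this event $\sum_td_t\le n$, and off it \eqref{eq:dt} gives $\sum_td_t\le C$. Hence $\sum_t\E d_t=O(\sqrt n)$.

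\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

Let $\beta(y,\vartheta)=1-\Phi\{(c-y\sin\vartheta)/\cos\vartheta\}$, so that $\Pr(T_n^*>c\mid\cD)=\beta(\zeta_n,\vartheta_n)$. Define
\[
\bar\beta(y)=\begin{cases}1-\Phi(c),&y\le0,\\1-\Phi(\sqrt{c^2-y^2}),&0<y<c,\\1,&y\ge c.\end{cases}
\]
Then $\beta(y,\vartheta)\le\bar\beta(y)$. In the middle case this follows from $y\sin\vartheta+\sqrt{c^2-y^2}\cos\vartheta\le c$. Moreover, $\bar\beta(y)$ is the supremum over $0<\vartheta<\pi/2$ when $y\ne c$. To see this in the three cases, let $\vartheta\downarrow0$, take $\sin\vartheta=y/c$, and let $\vartheta\uparrow\pi/2$.

For a standard normal $\zeta$ independent of $G$,
\begin{align*}
\E[\bar\beta(\zeta)\mathbf 1\{\zeta>0\}]
&=\Pr(\zeta>0,\,G>0,\,\zeta^2+G^2>c^2)+\Pr(\zeta>c,\,G\le0)\\
&=\tfrac14e^{-c^2/2}+\tfrac12\{1-\Phi(c)\}.
\end{align*}
Hence $\E\bar\beta(\zeta)=p(c)$ and $\E\bar\beta(|\zeta|)=1-\Phi(c)+\frac12e^{-c^2/2}$.

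\paragraph{Part (a).} The case $\sigma_\tau=0$ is immediate from Lemma~\ref{lem:gauss}. Otherwise $\zeta_n\dto\zeta$, and $\bar\beta$ is bounded with one discontinuity. So $\Pr(T_n>c)\le\E\bar\beta(\zeta_n)+o(1)\to p(c)$. Changing the sign of all outcomes gives the lower tail.

\paragraph{Part (b).} By continuity in $\vartheta$, the supremum may be taken over a countable dense set. By monotone convergence there are finitely many angles $\alpha_i\in(0,\pi/2)$ with $\E\max_i\beta(\zeta,\alpha_i)>p(c)-\gamma$. In the population of Section~\ref{sec:example}, take $\sigma_\tau$ so large that
\[
m_i=\tfrac23(\sigma_\tau^2\cot^2\alpha_i-2)\ge1\quad\text{for all }i .
\]
Under design $m_i$, Proposition~\ref{prop:counter}(a) gives $\vartheta_n\pto\alpha_i$. Use design $m_i$ for the first index $i$ that maximizes $\beta(\zeta_n,\alpha_i)$. This rule depends only on the treated covariate mean, and it satisfies the MSM conditions. Since there are finitely many designs and $\zeta_n$ is tight,
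\[
\beta(\zeta_n,\vartheta_n)=\max_i\beta(\zeta_n,\alpha_i)+o_p(1).
\]
Bounded convergence and Lemma~\ref{lem:gauss} prove the first claim. For the second, repeat the construction with $|\zeta|$ and $|\zeta_n|$, and use $\Pr(|T_n^*|>c\mid\cD)\ge\beta(|\zeta_n|,\vartheta_n)$. \qed

\section{Proof of Theorem~\ref{thm:ae}}\label{app:ae}

Let $\mu(h)$ and $s(h)$ be the mean and standard deviation of $\tau(X)$ under $F_h$. Both are smooth, $\mu'=s^2$, and $s$ is bounded away from zero on $[-h_0,h_0]$. As functions of the design data, write
\[
\zeta(h)=\frac{\sum_t\{\tau(X_t)-\mu(h)\}}{\sqrt n\,s(h)},\qquad\vartheta(h)=\arctan\frac{s(h)}{\sqrt{U_n}} .
\]
The derivative in $h$ of the log likelihood of the treated covariates is $\sqrt n\,s\,\zeta$. Also
\[
\zeta'=-\sqrt n\,s-\zeta s'/s,\qquad|\vartheta'|\le|s'|/(2s).
\]
Let $\Gamma(h)=\E_h\,q(\zeta(h),\vartheta(h))\in[0,1]$, with $q$ from Appendix~\ref{app:be}. For fixed $n$ all the derivatives involved are bounded, so we may differentiate under the expectation:
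\[
\Gamma'=\sqrt n\,s\,\E_h[\zeta q-q_y]+\E_h[q_\vartheta\vartheta'-q_y\zeta s'/s].
\]
By \eqref{eq:qbounds} and $\E_h|\zeta(h)|\le1$, the last expectation is bounded uniformly in $x$, $n$, $|h|\le h_0$ and the procedure. Equation~\eqref{eq:stein} now gives, with the same uniformity,
\[
\Pr\nolimits_h(T_n^*\le x)-\Phi(x)=-\frac{\Gamma'(h)}{\sqrt n\,s(h)}+O(n^{-1/2}).
\]
Integration by parts shows that $\int_a^b\Gamma'/s\,dh$ is uniformly bounded. With Lemma~\ref{lem:gauss}, this proves the inequality.

Now suppose that the procedure is diffuse under every $F_h$. By dominated convergence the right side of the inequality tends to zero. For a compactly supported $C^1$ function $\psi$, let
\[
e_n(h)=\E_h\psi(T_n)-\E\psi(G)=-\int\psi'(x)\{\Pr\nolimits_h(T_n\le x)-\Phi(x)\}\,dx .
\]
These functions are uniformly bounded, and their integrals over each bounded interval tend to zero. Approximation by finite unions of intervals extends this to each bounded Borel set.

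On the Borel set where $e_n$ converges, its limit therefore integrates to zero over every bounded Borel subset. So the limit vanishes almost everywhere on that set. Apply this to a countable family of functions $\psi$ that determines probability laws. \qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

By uniform continuity,
\[
\omega_n=\max_t\max_{j\in\cA_t}\bigl\{|f_0(X_j)-f_0(X_t)|+|\sigma_0^2(X_j)-\sigma_0^2(X_t)|\bigr\}\pto0 .
\]
Lemma~\ref{lem:reuse}(a) gives $K_n^2=o_p(n)$. We will also use $nV\ge\sigma_{\min}^2A_n$, $A_n\ge n$, and $\E T_n^2\le\E\zeta_n^2+1\le2$.

\paragraph{Step 1: A quadratic form.} Let $\epsilon$ be the vector of all errors. Let $a_t$ have entry $1$ at $t$, entry $-w_{jt}$ at each control $j$, and zeros elsewhere. Let $\Pi_t$ be the orthogonal projection that centers the coordinates in $\cA_t$ and sets the others to zero. Define the positive semidefinite matrix
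\[
Q=\sum_ta_ta_t^\top+\sum_t\frac{c_t}{|\cA_t|-1}\Pi_t .
\]
Since $\sum_tc_t=\sum_jw_j^2-\sum_{j,t}w_{jt}^2$, we have $\tr Q=A_n$. Both $w_j$ and $c_t$ are at most $K_n$, and each control lies in at most $K_n$ of the sets $\cA_t$. By Jensen's inequality, for any vector $z$,
\[
z^\top Qz\le2\sum_tz_t^2+2\sum_jw_jz_j^2+K_n^2\sum_jz_j^2\le3K_n^2\|z\|^2 .
\]
So the operator norm satisfies $\|Q\|=o_p(n)$.

\paragraph{Step 2: Its mean and fluctuations.} We have
\[
\E[\epsilon^\top Q\epsilon\mid\cD]=\sum_t\sigma_t^2+\sum_{j,t}w_{jt}^2\sigma_j^2+\sum_{j,t}w_{jt}(w_j-w_{jt})\frac1{|\cA_t|}\sum_{l\in\cA_t}\sigma_l^2 .
\]
Replacing the last average by $\sigma_j^2$ turns this expression into $nU_n$, and changes it by at most $2\omega_nA_n$.

Given $\cD$, the off-diagonal part of $\epsilon^\top Q\epsilon$ has mean zero and variance at most
\[
2\sigma_{\max}^4\tr Q^2\le2\sigma_{\max}^4\|Q\|A_n=o_p(A_n^2).
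\]
For the diagonal part we use the inequality $\E|\sum_iW_i|^p\le2\sum_i\E|W_i|^p$, valid for independent centered variables and $1\le p\le2$ \citep{vbe}. It gives
\[
\E\Bigl[\Bigl|\sum_iQ_{ii}(\epsilon_i^2-\sigma_i^2)\Bigr|^{1+\delta/2}\Bigm|\cD\Bigr]\le C\|Q\|^{\delta/2}A_n=o_p(A_n^{1+\delta/2}).
\]
By the conditional Markov inequality, $\epsilon^\top Q\epsilon=nU_n+o_p(A_n)$.

\paragraph{Step 3: Adding effect heterogeneity.} Let
\[
W=\sum_t(\xi_t+a_t^\top\epsilon)^2+\sum_t\frac{c_t\|\Pi_t\epsilon\|^2}{|\cA_t|-1}
=\sum_t\xi_t^2+2\sum_t\xi_ta_t^\top\epsilon+\epsilon^\top Q\epsilon .
\]
The first term on the right is $n\sigma_\tau^2+o_p(n)$. The second has conditional mean zero and conditional variance at most $4\sigma_{\max}^2\|Q\|\sum_t\xi_t^2=o_p(n^2)$. Therefore $W/(nV)\pto1$.

\paragraph{Step 4: Returning to the outcomes.} Put $b_t=f_0(X_t)-\sum_jw_{jt}f_0(X_j)$. Then $|b_t|\le\omega_n$, the average of the $b_t$ is $B_n$, and
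\[
D_t-\hat\tau=\xi_t+a_t^\top\epsilon+(b_t-B_n)-T_n\sqrt{V/n}.
\]
The sample variance of $f_0$ over $\cA_t$ is at most $2\omega_n^2$. Both $n\hat V$ and $W$ are squared Euclidean norms, so the triangle inequality gives
\[
\Bigl(\sqrt{n\hat V}-\sqrt W\Bigr)^2\le n\omega_n^2+T_n^2V+2\omega_n^2\sum_tc_t\le2\omega_n^2A_n+T_n^2V=o_p(nV).
\]
Hence $\hat V/V\pto1$. The last assertion follows because $T_n=O_p(1)$. \qed

\end{document}
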